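# MABSplit Revisited: A Short Proof with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

MABSplit finds the best split of a decision-tree node by sampling data and discarding candidates whose confidence intervals look poor. Tiwari et al. state that it is correct with probability at least $1-1/n$, and they bound its expected cost in terms of the gaps between candidates. We give a three-paragraph proof of this guarantee, based on the fact that all surviving intervals pass through one point. One change to the statement is unavoidable: a node with two candidate splits shows that the printed constant $4$ is false. Our proof gives $32$, which is optimal under the hypotheses that the original proof uses. If the intervals are also valid at other confidence levels, a short addendum gives $8+o(1)$, which is again optimal.

## 1 Introduction

A random forest [2] is an ensemble of decision trees, each grown by repeatedly choosing a feature and a threshold at which to split a node. Scoring a candidate split exactly takes a pass over all $n$ points at the node. MABSplit, due to Tiwari et al. [1], instead treats the candidates as arms of a bandit and scores them on a growing random sample. Their main result, Theorem 1 of [1], says that the best split is found with high probability and that a clearly inferior split costs only logarithmically many samples.

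In this work, we give a shorter proof of that result. The elimination rule keeps exactly the intervals that contain the smallest right endpoint $U$. If every interval contains its parameter, then the best arm's interval contains $U$, which gives correctness. Every survivor's parameter is then close to $U$, which gives the cost bound. The point estimates never enter the argument.

We do not prove the bound with its printed constant, because that bound is false. Section 5 gives a node on which every run performs $4000$ computations, while the printed bound is $3204$. We prove the statement with the smallest constant that makes it true. The success probability and all other terms are unchanged.

### 1.1 Related work

**Elimination algorithms:** Discarding candidates by confidence intervals goes back at least to Hoeffding races [3] and successive elimination [4]. The simplest earlier analysis we know, and the closest to ours, is Slivkins's regret analysis [5, Chapter 1]. It works on a "clean event" and notes that, in the last round an arm survives, its interval overlaps that of the best arm. We use both ideas.

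**Sampling with an exact fallback:** Med-dit [6] evaluates an arm exactly after $n$ samples, which caps its cost at $2n$. BanditPAM [7] combines this device with batched elimination and has a bound of the same shape as that of [1]; see also [8].

**Comparison of the proofs:** The proof in [1] treats retention of the best arm and removal of the others separately. For removal, it posits a sample size and verifies a chain of inequalities between estimates, radii and parameters. Here both facts are read off from the position of $U$. Batch rounding, early stopping and the exact fallback, which the textbook setting does not need, are covered by one deterministic inequality. Relative to [5], the gain is one of economy, and we claim no new probabilistic method.

## 2 Preliminaries

A node holds $n\ge2$ labelled points and has $m$ features, each with $T$ thresholds. An *arm* $a$ is a feature-threshold pair, and we assume that there are $mT\ge2$ arms. Arm $a$ divides the points into children $\mathcal X_{\mathrm L}$ and $\mathcal X_{\mathrm R}$. For an impurity measure $I$, its parameter is

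$$\mu_a=\frac{|\mathcal X_{\mathrm L}|}{n}I(\mathcal X_{\mathrm L})+\frac{|\mathcal X_{\mathrm R}|}{n}I(\mathcal X_{\mathrm R}),\tag{1}$$

where an empty child contributes $0$. The task is to minimize $\mu_a$. Our upper bounds use no property of $I$.

Fix a minimizer $a^*$ and write

$$\Delta_a=\mu_a-\mu_{a^*},\qquad \delta=\frac1{n^2mT},\qquad L=\log\frac1\delta .$$

Logarithms are natural, and $1/\Delta_a^2=\infty$ when $\Delta_a=0$.

## 3 MABSplit

Points are drawn from the node independently and uniformly, with replacement. For each arm $a$ and level $\eta\in(0,1)$, the first $s$ draws determine an estimate $\hat\mu_a(s)$ and a radius $C_a(s,\eta)\ge0$. We regard the draws as made in advance, so these quantities exist even if the algorithm never computes them. Put

$$J_a(s)=\big[\hat\mu_a(s)-C_a(s,\delta),\ \hat\mu_a(s)+C_a(s,\delta)\big].$$

Given a batch size $B$, the *checkpoints* are $B,2B,\dots$, with the last one cut to $n$.

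> **Algorithm 1 (MABSplit [1]).** Start with all arms active. At each checkpoint $s$ in turn, as long as at least two arms are active:
>
> 1. Pull each active arm on the new batch of draws and compute $J_a(s)$.
> 2. Let $U$ be the smallest right endpoint of these intervals.
> 3. Keep the active arms whose left endpoint is at most $U$. These arms *survive* $s$.
>
> If one arm remains at the end, return it. Otherwise evaluate the remaining arms exactly and return a best one.

No active arm has its right endpoint below $U$, so step 3 says:

$$\text{an active arm }a\text{ survives }s\quad\Longleftrightarrow\quad U\in J_a(s).\tag{2}$$

### 3.1 Assumptions on the confidence intervals

The explicit hypothesis of [1] bounds the radii. For some $c_0>0$,

$$C_a(s,\eta)<c_0\sqrt{\frac{\log(1/\eta)}{s}}\qquad\text{for all }a,\ s\ge1,\ \eta\in(0,1).\tag{3}$$

We call the intervals *valid at level $\eta$* if they are $(1-\eta)$ confidence intervals, that is,

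$$\Pr\big(|\hat\mu_a(s)-\mu_a|>C_a(s,\eta)\big)\le\eta\qquad\text{for all }a,s.$$

The proof in [1] uses validity at the single level $\delta$.

### 3.2 Algorithmic details

As in [1], pulling one arm on one point costs one computation, and evaluating an arm exactly costs $n$. We write $M_a$ for the total cost of arm $a$ and $M=\sum_aM_a$. Cutting the last batch matters only if $B$ does not divide $n$. It makes explicit the cap $M_a\le2n$ used in [1], and Appendix B treats the uncut version.

## 4 Analysis of the Algorithm

All the bounds in this paper have the form

$$\Phi(\kappa)=\sum_a\min\left[\frac{\kappa\,c_0^2}{\Delta_a^2}\log(n^2mT)+B,\ 2n\right]+2mT .$$

The bound printed in [1] is $\Phi(4)$. The corrected statement is as follows.

**Theorem 1.** *Suppose that (3) holds and that the intervals are valid at level $\delta=1/(n^2mT)$. Then Algorithm 1 returns an optimal split with probability at least $1-1/n$, and $\mathbb E[M]\le\Phi(32)$.*

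The proof is in Appendix A.1. Intuitively, the route from $\mu_{a^*}$ through $U$ to the parameter of a survivor spans at most two intervals, or four radii. Squaring gives $16$, and an exact evaluation at most doubles the cost of an arm. As in [1], for fixed $c_0$ and $B$, an arm whose gap is bounded below contributes $O(\log(n^2mT))$.

Validity at further levels improves the constant.

**Theorem 2.** *Suppose that (3) holds and that the intervals are valid at every level $\eta\le1/2$. Then*

$$\mathbb E[M]\le\Phi\Big(8\big(1+\sqrt{2/L}\,\big)^2\Big).$$

This coefficient is always below $32$, is below $16$ once $n\ge300$, and tends to $8$ as $n\to\infty$. Theorem 2 is proved in Appendix A.2 and is not needed for Theorem 1.

## 5 Optimality of the Constants

The *plug-in estimate* used in [1] is (1) evaluated on the sampled points.

**Proposition 3.** *There are nodes with $m=2$, $T=1$ and Gini impurity on which every run of Algorithm 1 has $M>\Phi(\kappa)$, in each of the following cases:*

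*(a) any given $\kappa<8$, with plug-in estimates and intervals satisfying the hypotheses of Theorem 2;*

*(b) any given $\kappa<32$, with intervals satisfying the hypotheses of Theorem 1.*

The construction is in Appendix A.3. One instance of (a) has $n=1000$, $B=100$, $M=4000$ and $\Phi(4)=3204$. Since $T=1$, counting histogram insertions in place of arm pulls gives the same cost.

Two steps in the proof of [1] account for the discrepancy.

- It bounds $2(C_a+C_{a^*})$ by $2c_0\sqrt{L/s}$, whereas (3) gives $4c_0\sqrt{L/s}$. This drops a factor of $4$ from the sample size.
- From the fact that an arm cannot survive beyond $x$ samples, it infers a cost of at most $\min[x+B,2n]$. If $x$ is slightly larger than $n$, however, the arm can reach the exact evaluation and cost $2n$. This drops a factor of $2$.

## 6 Discussions and Conclusions

The MABSplit guarantee follows from one union bound and the common point in (2). The correction affects only a constant, so the logarithmic dependence on $n$ in the gap-dependent bound of [1] stands. Neither independence between arms nor unbiased estimates are needed. The proof therefore applies to any batched elimination procedure with the same rule, costs and interval assumptions.

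## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $S_a$ be the last checkpoint that arm $a$ survives, or $0$ if there is none. The arm is pulled at most $\min[S_a+B,n]$ times, and it is evaluated exactly only if $S_a=n$. Hence, on every run,

$$M_a\le\min[\,2S_a+B,\ 2n\,].\tag{4}$$

Let $G$ be the event that $\mu_a\in J_a(s)$ for all arms $a$ and checkpoints $s$. A union bound gives $\Pr(G^c)\le nmT\delta=1/n$. On $G$, every right endpoint is at least $\mu_{a^*}$, and therefore so is $U$. The left endpoint of $J_{a^*}(s)$ is at most $\mu_{a^*}$, so $a^*$ is never discarded and the output is optimal.

Still on $G$, suppose that $a$ survives $s$. By (2), both $J_a(s)$ and $J_{a^*}(s)$ contain $U$, so (3) gives

$$\Delta_a\le|\mu_a-U|+|U-\mu_{a^*}|\le4c_0\sqrt{L/s}.$$

Thus $S_a\le16c_0^2L/\Delta_a^2$, and summing (4) gives $M\le\Phi(32)-2mT$ on $G$. Off $G$ we have $M\le2nmT$, which adds at most $2mT$ to the expectation. $\qquad\blacksquare$

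### A.2 Proof of Theorem 2

Keep $S_a$ and $G$ as above. Fix an arm with $\Delta_a>0$ and put

$$W=\mathbf 1_G\cdot\max\left[\frac{\Delta_a\sqrt{S_a}}{2c_0}-\sqrt L,\ 0\right].$$

We claim that $\Pr(W^2>u)\le2e^{-u}$ for all $u\ge0$. This is trivial for $u<\log2$. For $u\ge\log2$, let $s$ be the first checkpoint with

$$\Delta_a>2c_0\sqrt{L/s}+2c_0\sqrt{u/s}.\tag{5}$$

This checkpoint is not random. If it does not exist, the event $W^2>u$ is empty.

If $W^2>u$, then $G$ holds and $S_a\ge s$, so both $a$ and $a^*$ survive $s$. Their intervals meet, and hence $|\hat\mu_a(s)-\hat\mu_{a^*}(s)|\le2c_0\sqrt{L/s}$. By (5), one of these two estimates differs from its parameter by more than $c_0\sqrt{u/s}$. By (3) and validity at level $e^{-u}$, each does so with probability at most $e^{-u}$. This proves the claim.

Integrating over $u$ gives $\mathbb E[W^2]\le2$. The triangle inequality for the root-mean-square norm then gives

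$$\mathbb E[S_a\mathbf 1_G]\le\frac{4c_0^2}{\Delta_a^2}\,\mathbb E\big[(\sqrt L+W)^2\big]\le\frac{4c_0^2}{\Delta_a^2}\big(\sqrt L+\sqrt2\big)^2 .$$

By (4), every arm satisfies $\mathbb E[M_a\mathbf 1_G]\le\min\big[2\,\mathbb E[S_a\mathbf 1_G]+B,\ 2n\big]$. Sum over the arms, using the cap $2n$ when $\Delta_a=0$, and add $\mathbb E[M\mathbf 1_{G^c}]\le2mT$. $\qquad\blacksquare$

### A.3 Proof of Proposition 3

Let $n$ be a multiple of $4$ with $n\ge24L$, where now $L=\log(2n^2)$. The node contains $n/4$ copies of each point $(y,z)\in\{0,1\}^2$, labelled by $y$. Arm 1 splits on $y$ and arm 2 splits on $z$. A child in which a proportion $p$ of the labels are $1$ has Gini impurity

$$2p(1-p)=\tfrac12-2\big(p-\tfrac12\big)^2.$$

Hence $\mu_1=0$ and $\mu_2=\Delta_2=\frac12$.

Use the radii $C_a(s,\eta)=c\sqrt{\log(1/\eta)/s}$, which satisfy (3) for every $c_0>c$. In both parts we arrange that every $J_a(s)$ with $s\le n$ contains $\frac14$. Then neither arm is ever discarded, so

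$$M=4n,\qquad\text{while}\qquad\Phi(\kappa)\le2n+4\kappa c_0^2L+B+4.\tag{6}$$

**Part (a).** Take $c^2=n/(16L)\ge3/2$. The plug-in estimates lie in $[0,\frac12]$, and $C_a(s,\delta)\ge\frac14$ for $s\le n$. So the intervals contain $\frac14$.

We check validity. The estimate of arm 1 is always exact. For arm 2, let $N_j$ count the points with $z=j$ among the first $s$ draws, and let $D_j$ be the sum of $y-\frac12$ over those points. Since $|D_j|\le N_j/2$,

$$|\hat\mu_2(s)-\mu_2|=\sum_{j:\,N_j>0}\frac{2D_j^2}{sN_j}\le\frac{|D_0|+|D_1|}{s}.$$

The last numerator is the largest of the four sums $\pm D_0\pm D_1$. Each is a sum of $s$ independent variables uniform on $\{-\frac12,\frac12\}$. By Hoeffding's inequality [9], such a sum exceeds $t>0$ with probability at most $e^{-2t^2/s}$. For $\eta\le\frac12$, the interval at level $\eta$ therefore misses $\mu_2$ with probability at most $4\eta^{2c^2}\le4\eta^3\le\eta$.

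In (6) we have $4\kappa c_0^2L=(\kappa/4)(c_0/c)^2n$. For $\kappa<8$ and fixed $B$, taking $c_0/c$ close to $1$ and $n$ large gives $\Phi(\kappa)<4n$. In particular, $n=1000$, $B=100$ and $c_0^2=1.1\,c^2$ give $\Phi(4)=2000+1200+4=3204$.

**Part (b).** Take $c^2=n/(64L)$ and the constant estimates $\hat\mu_1=\frac18$ and $\hat\mu_2=\frac38$ for $s\le n$. For the unused sample sizes $s>n$, set $\hat\mu_a=\mu_a$. Since $C_a(s,\delta)\ge\frac18$ for $s\le n$, each of these intervals contains both its parameter and $\frac14$. Now $4\kappa c_0^2L=(\kappa/16)(c_0/c)^2n$, and we conclude as in (a) for every $\kappa<32$. $\qquad\blacksquare$

## Appendix B: Limitations

**Validity is a hypothesis:** Like the proof in [1], ours assumes finite-sample coverage. The delta-method intervals constructed in [1] are justified there only asymptotically. We do not claim that they meet this hypothesis, and Proposition 3 uses other radii that the theorem allows.

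**Levels close to 1:** Requiring validity at every $\eta\in(0,1)$ does not rescue $\Phi(4)$ for general estimates. The error-free estimates $\hat\mu_a=\mu_a$, with the radii of part (a), are valid at all levels and still give $M=4n$.

For plug-in Gini, entropy or mean-squared error, this requirement leaves only a trivial case. There $\hat\mu_a(1)=0$, so validity and (3) force $|\mu_a|<c_0\sqrt{\log(1/\eta)}$ for all $\eta<1$. Every $\mu_a$ is then $0$, and every bound $\Phi(\kappa)$ follows from $M\le2nmT$.

**An uncut last batch:** Suppose that $2\le B\le n$ and that the last batch is drawn in full, so the final checkpoint is $\bar n=B\lceil n/B\rceil$. Both theorems then hold with the cap $2n$ replaced by $n+\bar n$, a cost that is attained when all arms are identical. Inequality (4) holds with the new cap because exact evaluation requires $S_a=\bar n\ge n$. The term $2mT$ is unchanged because $n+\bar n<3n$ and $\Pr(G^c)\le\lceil n/B\rceil/n^2\le2/(3n)$.
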